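# Who was first: The price of unknown start times in followee selection on partially crawled social networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Followee selection; Outbreak detection; Query cost; Unseen species

## Abstract

A user of an online social network (OSN) would like to follow a few accounts that join large information cascades soon after they start. A third party must choose these accounts from a partial crawl. However, a cascade starts when its earliest participant joins, and that participant may not have been crawled. How much of the optimal reward can the third party still guarantee? We answer this question for worst-case cascades, counting queries but not computation. Suppose that $B$ followees are chosen from $n$ users, a fixed fraction $p\in(0,1)$ of the users may be queried, and $N=n/B\to\infty$. The best approximation ratio is $\Theta((N\ln N)^{-1/3})$ if $p>1/2$, and $N^{-(2-3p)/(4-5p)+o(1)}$ if $p\le 1/2$. Thus, no partial crawl gives a constant ratio, and the exponent stops improving once half of the network has been crawled.

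## 1. Introduction

People who use OSNs receive news through the accounts they follow. Since attention is limited, the choice of accounts matters. A good followee takes part in important stories and does so early.

Zhao, Lui, Towsley and Guan [1] formulated this choice for a third party, which learns about the OSN by querying one user at a time. Their reward weights each cascade by its size and discounts it by the delay between its start and its arrival at a followee. They gave a randomized greedy algorithm that examines only sampled users.

Their analysis, like other analyses of sampled greedy algorithms, assumes that the reward of the sampled users can be evaluated. But a delay is measured from the first participant *in the whole network*. An account that appears to break a story may be repeating it from someone who was never queried. This leads to our question: what can a third party guarantee if it must also infer the reward from its crawl?

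Let $\rho$ be the best worst-case ratio, in expectation, of any algorithm that queries at most $pn$ users and selects at most $B$ followees. Queries may be adaptive, and computation is unrestricted. We prove that, for fixed $p$ and $N=n/B\to\infty$,

$$
\rho=\begin{cases}\Theta\big((N\ln N)^{-1/3}\big), & 1/2<p<1,\\[3pt] N^{-\gamma(p)+o(1)}, & 0<p\le 1/2,\end{cases}
\qquad \gamma(p)=\frac{2-3p}{4-5p}. \tag{1}
$$

This holds for the reward in [1], and for every non-increasing time discount that tends to zero. The exponent falls from $1/2$ to $1/3$ as $p$ grows from $0$ to $1/2$, and then stays there. If start times are supplied, a constant ratio is possible for every $p$.

The idea behind our method is that a misleading account is itself informative. We select followees by a corrected estimate of the reward. If the estimate is far too high, then many of their cascades are started by a few users. A fresh sample reveals a constant fraction of those users, and we can follow them instead.

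Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents our framework. We analyse it for $p>1/2$ in Section 5 and for $p\le1/2$ in Section 6. Section 7 proves the matching limits, and Section 8 concludes.

## 2. Related work

When a non-decreasing submodular reward can be evaluated, the greedy algorithm has ratio $1-1/e$ [2]. Leskovec et al. [3] applied this to outbreak detection. Sampled variants retain constant ratios [1,4,5]. In these analyses, sampling restricts the candidates but leaves their rewards known. Other forms of limited access include values of random sets [6] and queries to edges or spreading processes [7]. To our knowledge, the loss caused by unobserved start times has not been determined before.

The closest technical work concerns estimating the unseen. Our estimator for $p>1/2$ is the alternating estimator that goes back to Good and Toulmin [8] and is used in lossy population recovery [9]. Following Moitra and Saks [10], Polyanskiy, Suresh and Wu [11] found the optimal rate of population recovery, which has a transition at erasure probability $1/2$. De, O'Donnell and Servedio [12] independently obtained some of these results. Polyanskiy and Wu [13] showed that the normalized error in counting the distinct colours of $n$ balls from a $p$-sample is $n^{-\frac12\min\{1,p/(1-p)\}}$, up to logarithms.

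The threshold in (1) has the same origin, and the perturbation used in Section 7.2 is a variant of the extremal functions in [11,13]. However, those works estimate a quantity from independently thinned observations. In our problem, one missed user alters arbitrarily many cascades at once, and we must optimize over many overlapping sets. Lemmas 3–5 address these two differences.

We also use the stable lotteries of Cheng, Jiang, Munagala and Wang [14]. The joint truncation in Section 6 follows the idea of Smolyak's sparse grids [15].

## 3. Problem definition

### 3.1. Terminology and notations

As in [1], an OSN consists of a graph on a set $V$ of $n$ users and a finite set $C$ of cascades. User $u$ joins cascade $c$ at time $t_{uc}$, with $t_{uc}=\infty$ if $u$ never joins. Join times are arbitrary. Let $size(c)\ge1$ be the number of users who join $c$. Put $t_{Sc}=\min_{u\in S}t_{uc}$, with $t_{\emptyset c}=\infty$. The start time of $c$ is $t_c=t_{Vc}$.

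We order the participants of $c$ by join time, breaking ties by account ID. The first one is the *source* $\sigma(c)$.

A *discount* is a non-increasing function $\phi:[0,\infty]\to[0,1]$ with $\phi(0)=1$ and $\lim_{t\to\infty}\phi(t)=\phi(\infty)=0$. The reward is

$$
F(S)=\sum_{c\in C}size(c)\,\phi(t_{Sc}-t_c).
$$

The choice in [1] is $\phi(t)=1/(1+t)$. Let $O$ maximize $F$ subject to $|O|\le B$.

### 3.2. Followee selection from a partial crawl

**Definition 1** (*Optimal crawling ratio*). A *crawler* is a randomized algorithm that knows $V$, $B$ and $\phi$ and makes at most $pn$ adaptive queries. A query to $u$ returns the neighbours of $u$, the identifiers of the cascades that $u$ joined, and the times at which $u$ joined them. The crawler outputs any $S\subseteq V$ with $|S|\le B$. We define $\rho$ as the supremum of the numbers $\rho'$ for which some crawler satisfies $\mathbb E F(S)\ge\rho'F(O)$ on every instance.

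Throughout, $p\in(0,1)$ is fixed and $N=n/B$ is sufficiently large. Implicit constants may depend on $p$ and on other fixed numerical parameters, but not on $B$, $\phi$ or the instance. A *rate-$r$ sample* contains each user independently with probability $r$.

## 4. Motivation for a randomized framework

### 4.1. Start times are the obstacle

Unknown sizes are easy to handle. Take a rate-$\varepsilon$ sample $X$, let $w_c$ be the number of its members who join $c$, and put

$$
F_w(S)=\sum_c w_c\,\phi(t_{Sc}-t_c)\le F(S),\qquad W=\sum_c w_c .
$$

If $o$ joins $c$, then $\mathbb E[w_c\mathbf 1\{o\in X\}]\ge\varepsilon^2size(c)$. Applying this to the earliest member of $O$ in each cascade gives

$$
\mathbb E F_w(O\cap X)\ge\varepsilon^2F(O). \tag{2}
$$

With known start times, running the greedy algorithm for $F_w$ on $X$ would therefore give a constant ratio.

Replacing each start time by the earliest observed time does not work. Let $B=1$. Let $n/3$ users each start one cascade, and let another $n/3$ users join all these cascades much later. In a uniform crawl, each late user appears to start about $(1-p)n/3$ cascades and is preferred to every true source. Yet its true reward tends to zero as the delay grows.

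### 4.2. The framework

We first discard cascades on which a small reference set $T$ is already early. Given $T$, write

$$
C_S=\{c:t_{Sc}<t_{Tc}\},\qquad w(C_S)=\sum_{c\in C_S}w_c,\qquad H(S)=\sum_{c\in C_S}w_c\,\phi(t_{Sc}-t_c).
$$

**Lemma 1** (*Stable lottery* [14]). *For nonempty $X$ and an integer $m\ge1$, there is a distribution on sets $T\subseteq X$ with $|T|\le mB$ such that $\mathbb E\,w(C_{\{u\}})\le W/(mB)$ for all $u\in X$. It depends only on the data of $X$.*

**Proof.** Draw $u$ and the $mB$ members of $T$ independently from any one distribution on $X$. By symmetry, $u$ is strictly earliest on a given cascade with probability at most $1/(mB+1)$. The minimax theorem gives the claim. □

**Algorithm 1.** Estimate and trace

**Input:** a fixed rate $r\in(0,p)$, an integer $1\le m\le N$, and an estimator $\hat H$ that uses $X$, $T$ and $Y$.

1. Put $\varepsilon=(p-r)/3$. Query independent samples $X,Y,Z$ of rates $\varepsilon,r,\varepsilon$. Return $\emptyset$ if this would exceed the budget, or if $W=0$.
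2. Draw $T$ by Lemma 1. Put $\mu=2W/(mB)$ and $X'=\{u\in X:w(C_{\{u\}})\le\mu\}$. Let $\mathcal S=\{S\subseteq X':|S|\le B\}$.
3. Form four sets.
   - $S_1$ is a uniformly random $B$-subset of $V$.
   - $S_2$ is a random part of a partition of $T$ into $m$ parts of size at most $B$.
   - $S_3$ maximizes $\hat H$ over $\mathcal S$.
   - $S_4$ is built by $B$ independent draws. Each draw picks $c\in C_{S_3}$ with probability proportional to $w_c$, and $j\ge1$ with probability $1/(j(j+1))$. It adds the $j$-th earliest member of $Z$ in $c$, if there is one. If $C_{S_3}=\emptyset$, then $S_4=\emptyset$.
4. Return one of the four sets uniformly at random.

The budget is exceeded with probability $e^{-\Omega(n)}$. This costs at most $e^{-\Omega(n)}F(O)$, so we analyse the algorithm without that test. When $W=0$, we have $F_w\equiv0$, so the conditional bounds below only need proof for $W>0$.

### 4.3. Properties of the framework

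Let $\mathbb E'$ denote expectation given $X$ and $T$. Put

$$
R=\sum_{i=1}^4\mathbb E'F_w(S_i),\qquad K=N/m,\qquad O'=O\cap X'\in\mathcal S .
$$

The expected reward of the algorithm is at least $\mathbb ER/4$.

**Lemma 2** (*Reduction to $H$*). *We have $\mathbb EF_w(O')\ge\varepsilon^2F(O)/2$, and*

$$
F_w(O')\le mR+H(O'),\qquad \mathbb E'H(S_3)\le R,\qquad W\le NR,\qquad B\mu\le2KR .
$$

**Proof.** Given $X$, Markov's inequality puts each $u\in X$ in $X'$ with probability at least $1/2$. The first claim follows as in (2).

Next, $F_w(O')\le F_w(T)+H(O')$, and subadditivity gives $F_w(T)\le m\,\mathbb E'F_w(S_2)$. Also, $H\le F_w$. Finally, $S_1$ contains the source of each cascade with probability $1/N$. Hence $W\le NR$, and $B\mu=2W/m\le2KR$. □

Let $s_h$ be the total weight $w_c$ of the cascades with source $h$. Let $\lambda_h^J(S)$ be the weight of the cascades in $C_S$ that have $h$ among their first $J$ participants. Thus $\lambda_h^1(S)\le s_h$. Define

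$$
Q_J(S)=\sum_h s_h\min\{\lambda_h^J(S),\mu\}.
$$

This quantity will control the estimation error. The next lemma shows that whenever it is large, the algorithm earns a large reward.

**Lemma 3** (*Tracing*). *For every integer $J\ge1$, $\ \mathbb E'Q_J(S_3)\le4J^2\mu R/\varepsilon$.*

**Proof.** Fix $S_3$, which is independent of $Z$. We have $w(C_{S_3})\le B\mu$. Given any $Z$ containing $h$, each draw therefore selects $h$ with probability at least $\lambda_h^J/(2J^2B\mu)$. Hence

$$
\Pr(h\in S_4)\ge\varepsilon\big(1-e^{-\lambda_h^J/(2J^2\mu)}\big)\ge\frac{\varepsilon\min\{\lambda_h^J,\mu\}}{4J^2\mu}.
$$

Now use $F_w(S_4)\ge\sum_{h\in S_4}s_h$. □

We will also use a standard maximal inequality. If random variables $U_S$ satisfy $\mathbb E'e^{U_S}\le1$ for all $S\in\mathcal S$, then Jensen's inequality gives

$$
\mathbb E'U_{S_3}\le\ln\sum_{S\in\mathcal S}\mathbb E'e^{U_S}\le B\ln(eN). \tag{3}
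$$

### 4.4. The reward as a count of empty sets

Fix $S\in\mathcal S$. For $c\in C_S$ and $y\in[0,1)$, let

$$
P_{c,y}=\{h:\ t_{hc}\le t_{Sc},\ \phi(t_{Sc}-t_{hc})\le y\}.
$$

If this set contains a user, it contains everyone who joined $c$ no later. It is empty exactly when $y<\phi(t_{Sc}-t_c)$.

For each $c$, group the values of $y$ that give the same set. Each group of positive measure defines a *term* $k$. It has a set $P_k$, a source $\sigma_k=\sigma(c)$, and a weight $a_k$ equal to $w_c$ times the measure of the group. Then

$$
H(S)=\sum_k a_k\mathbf 1\{P_k=\emptyset\},\qquad \sigma_k\in P_k\ \text{ whenever }P_k\ne\emptyset .
$$

If $f(P)$ depends only on the queried members of $P$ and their data, the crawler can evaluate $\sum_ka_kf(P_k)=\sum_{c\in C_S}w_c\int_0^1f(P_{c,y})\,dy$. Both of our estimators have this form.

## 5. Analysing the framework when more than half of the users are crawled

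Fix $r\in(1/2,p)$ and put $\xi_h=1-\mathbf 1\{h\in Y\}/r$. These variables are independent, with $|\xi_h|\le1$, mean zero and second moment $\theta=(1-r)/r<1$. Thus

$$
\hat H(S)=\sum_ka_k\prod_{h\in P_k}\xi_h
$$

is unbiased. The sets $P_k$ can overlap arbitrarily. Nevertheless, the error is controlled by the weights of the sources alone.

**Lemma 4** (*Concentration for overlapping sets*). *Consider finitely many terms with $a_k>0$ and $\sigma_k\in P_k$. Put $\bar a_h=\sum_{k:\sigma_k=h}a_k$ and $\kappa=\min\{1,\ln(1/\theta)\}$. For every $\eta>0$,*

$$
\ln\mathbb E\exp\Big(\eta\sum_ka_k\prod_{h\in P_k}\xi_h\Big)\le\kappa^{-2}\sum_h\min\{\eta\bar a_h,\ \eta^2\bar a_h^2\}.
$$

**Proof.** If $\eta\bar a_h>\kappa$, the terms with source $h$ contribute at most $\eta\bar a_h$ to the exponent. This is at most the contribution of $h$ to the right side. We may therefore remove these terms and assume that $x_h=\eta\bar a_h/\kappa\le1$ for all $h$.

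Expanding the exponential, the expectation equals

$$
\sum_{\nu}\ \prod_k\frac{(\eta a_k)^{\nu_k}}{\nu_k!}\ \prod_h\mathbb E\,\xi_h^{d_h},\qquad d_h=\sum_{k:h\in P_k}\nu_k, \tag{4}
$$

where $\nu$ ranges over vectors of non-negative integers. Only vectors with no $d_h$ equal to $1$ contribute. For such $\nu$, let $U(\nu)=\{h:d_h>0\}$. The last product in (4) has absolute value at most $\theta^{|U(\nu)|}\le e^{-\kappa|U(\nu)|}$.

Let $\Pi_k$ be independent Poisson variables with means $\kappa a_k/\bar a_{\sigma_k}$. Let $\mathcal E_\nu$ be the event that $\Pi_k=\nu_k$ whenever $\sigma_k\in U(\nu)$. The means belonging to one source sum to $\kappa$, and $\nu_k>0$ implies $\sigma_k\in U(\nu)$. So the summand of $\nu$ in (4) is at most

$$
\Pr(\mathcal E_\nu)\prod_kx_{\sigma_k}^{\nu_k}.
$$

Take $\nu_k$ copies of each term $k$. From every copy, draw an arrow to a different copy whose set contains the source of the first. This is possible because no $d_h$ equals $1$. The resulting graph has disjoint cycles, each of length at least two, and every copy has a path to a cycle. On each cycle, choose a source with the largest $x_h$. Let $U_0(\nu)$ be the set of chosen sources. Then

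$$
\prod_kx_{\sigma_k}^{\nu_k}\le\prod_{h\in U_0(\nu)}x_h^2 .
$$

Call a set $U$ *closed* if $\sigma_k\in U$ and $\Pi_k>0$ imply $P_k\subseteq U$. On $\mathcal E_\nu$, the set $U(\nu)$ is closed. Following the arrows backwards shows that every closed set containing $U_0(\nu)$ contains $U(\nu)$. Hence, on $\mathcal E_\nu$, the pair $(\Pi,U_0(\nu))$ determines $U(\nu)$, and then determines $\nu$.

It follows that the events $\mathcal E_\nu$ with the same $U_0$ are disjoint. Therefore (4) is at most $\sum_{U_0}\prod_{h\in U_0}x_h^2\le\exp(\sum_hx_h^2)$. □

**Theorem 1** (*Solution quality above one half*). *If $p>1/2$, then $\rho=\Omega((N\ln N)^{-1/3})$.*

**Proof.** Let $t=\sqrt{K\ln(eN)}\ge1$ and $\eta=t/\mu$. Apply Lemma 4 to the nonempty terms of $S$. Since $\bar a_h\le\lambda_h^1(S)\le s_h$ and $1/\eta\le\mu$, we get

$$
\ln\mathbb E'e^{\eta(\hat H(S)-H(S))}\le\kappa^{-2}\eta^2Q_1(S).
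$$

By unbiasedness, the choice of $S_3$, and (3),

$$
H(O')\le\mathbb E'\hat H(S_3)\le\mathbb E'H(S_3)+\frac{\eta}{\kappa^2}\,\mathbb E'Q_1(S_3)+\frac{B\ln(eN)}{\eta}.
$$

Lemmas 2 and 3 bound the right side by $O(t)R$. Thus

$$
F(O)=O\big(m+\sqrt{(N/m)\ln N}\,\big)\,\mathbb ER .
$$

Take $m=\lceil(N\ln N)^{1/3}\rceil$. □

## 6. Analysing the framework when at most half of the users are crawled

For $r<1/2$, the unbiased estimator grows exponentially with $|P_k\cap Y|$. We truncate it, and we truncate more strongly for users who affect many cascades.

### 6.1. A layered estimator

The Laguerre polynomials $L_j(x)=\sum_i\binom ji(-x)^i/i!$ satisfy, for $x\ge0$ and $|z|<1$ [16],

$$
|L_j(x)|\le e^{x/2},\qquad\int_0^\infty e^{-x}L_j(x)\,dx=\mathbf 1\{j=0\},\qquad\sum_jL_j(x)z^j=\frac{e^{-xz/(1-z)}}{1-z}. \tag{5}
$$

Since $\mathbb E\binom{\mathrm{Bin}(j,r)}{i}=r^i\binom ji$, we also have

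$$
\mathbb E\,L_{\mathrm{Bin}(j,r)}(x/r)=L_j(x). \tag{6}
$$

Fix $0<r<p\le1/2$ and an integer $d\ge1$. Set

$$
m=\lceil N^{\gamma(r)}\rceil,\quad\beta=\frac1r-2,\quad D=K^{\frac{1}{2(1+\beta)}},\quad b=D^{1/d},\quad A=(2+2\ln D)^d,\quad\tau=\frac Wn=\frac{\mu}{2K}.
$$

Here $b$ grows as a power of $N$, while $A$ is polylogarithmic. Substitution gives

$$
D^\beta\sqrt K=K/D\le N^{\gamma(r)}. \tag{7}
$$

Let $I_c=\{h:t_{hc}<t_{Xc}\}$. For a fixed $S\in\mathcal S$, the *load* $\ell_h$ is the weight of the cascades $c\in C_S$ with $h\in I_c$. We split $V$ into *levels*:

$$
V_0=\{h:\ell_h<b\tau\},\quad V_i=\{h:b^i\tau\le\ell_h<b^{i+1}\tau\}\ \ (0<i<d),\quad V_d=\{h:\ell_h\ge D\tau\}.
$$

The levels do not depend on $Y$, and the crawler knows the level of each queried user. Write $V_{<i}=\bigcup_{j<i}V_j$. Define

$$
\Omega=\{x\in[0,\infty)^d:\ x_i+\dots+x_{d-1}\le2(d-i)\ln b\ \text{ for }0\le i<d\},
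$$

$$
g(P)=\int_\Omega\ \prod_{i=0}^{d-1}e^{-x_i}L_{|P\cap Y\cap V_i|}(x_i/r)\,dx .
$$

By (5), $|g(P)|\le AD^\beta$. Since $\Omega\supseteq[0,2\ln b]^d$, we have $1/2\le g(\emptyset)\le1$.

**Lemma 5** (*Cancellation across levels*). *Let $P\ne\emptyset$ have lowest level $l$, and let $l\le i\le d$. Let $g_i(P)$ be the average of $g(P)$ over $Y\cap V_{<i}$, with the rest of $Y$ fixed. Then*

$$
|g_i(P)|\le A\,b^{\,l-i}\,b^{\,\beta(d-i)}.
$$

**Proof.** By (6), averaging replaces the factor of each level $j<i$ by $e^{-x_j}L_{|P\cap V_j|}(x_j)$. This has absolute value at most $e^{-x_j/2}$.

Fix $x_i,\dots,x_{d-1}$ satisfying the constraints of index at least $i$. Their factors have a product of absolute value at most $b^{\beta(d-i)}$, and they range over a volume of at most $(2\ln D)^{d-i}$. Put $t=2(i-l)\ln b$. We claim that the integral over $x_0,\dots,x_{i-1}$ has absolute value at most

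$$
\int_{x_0+\dots+x_{i-1}\ge t}e^{-(x_0+\dots+x_{i-1})/2}\,dx\le(2+t)^ie^{-t/2}. \tag{8}
$$

The inequality in (8) follows from the tail formula of the gamma distribution.

The claim is immediate if $l=i$. If $l<i$, remove the constraints of index at most $l$. Then $x_l$ ranges freely over $[0,\infty)$, so the integral vanishes by (5), because $P\cap V_l\neq\emptyset$. Every added point violates a removed constraint. Hence it has $x_0+\dots+x_{d-1}>2(d-l)\ln b$, and so $x_0+\dots+x_{i-1}>t$. This proves the claim. Multiplying the bounds proves the lemma. □

We next make the bias non-negative, so that the optimal followees are not hidden by it. Put $\omega_j=4Ab^{j-d}$ for $0\le j<d$. Then $\sum_j\omega_j\le1$ for large $N$. Our estimator is

$$
\hat H(S)=\sum_ka_kg^+(P_k),\qquad g^+(P)=\mathbf 1\{P\cap X=\emptyset\}\Big(g(P)+\sum_{j<d}\omega_j\,g(P\cap V_{<j})\Big).
$$

We have $1/2\le g^+(\emptyset)\le2$ and $|g^+|\le2AD^\beta$. If $P\neq\emptyset$ has lowest level $l$, then

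$$
0\le\mathbb E'g^+(P)\le10Ab^l/D. \tag{9}
$$

To see this, assume that $P\cap X=\emptyset$. If $l=d$, then $g^+(P)=g^+(\emptyset)$. If $l<d$, the summands with $j\le l$ equal $\omega_jg(\emptyset)$, and their total lies between $2Ab^{l-d}$ and $8Ab^{l-d}$. By Lemma 5 with $i=d$, the remaining summands, including $g(P)$, have total mean at most $2Ab^{l-d}$ in absolute value.

### 6.2. Solution quality

**Theorem 2** (*Solution quality up to one half*). *If $p\le1/2$, then $\rho\ge N^{-\gamma(p)-o(1)}$.*

**Proof.** Choose $J=O(\ln N)$ with $\sum_{j>J}j(1-\varepsilon)^j\le N^{-3}$. Call a cascade *long* if $|I_c|>J$, and put $W'=\sum_{c\text{ long}}w_c|I_c|$. We have $\Pr(|I_c|=j)\le(1-\varepsilon)^j$. Moreover, a random $B$-set shows that $\sum_csize(c)\le NF(O)$. Hence

$$
\mathbb EW'\le N^{-2}F(O). \tag{10}
$$

Fix $S\in\mathcal S$. Call a term *ordinary* if its cascade $c$ is not long and its set is nonempty and disjoint from $X$. Then $P_k\subseteq I_c$, so $|P_k|\le J$. Let $l_k$ be the lowest level in $P_k$, and put

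$$
\Xi(S)=\sum_{k\text{ ordinary}}a_kg^+(P_k),\qquad\Gamma(S)=\sum_{k\text{ ordinary}}a_kb^{l_k}\tau .
$$

Thus

$$
\hat H(S)\le2H(S)+\Xi(S)+2AD^\beta W'. \tag{11}
$$

*Step 1: bounding $\Gamma$.* Since $\sigma_k\in P_k$ and $D\tau\le\mu$, we have $b^{l_k}\tau\le\tau+\min\{\ell_{\sigma_k},\mu\}$. Let $\ell'_h$ be the part of $\ell_h$ due to long cascades. Then $\ell_h\le\lambda_h^J+\ell'_h$ and $\sum_h\ell_h'\le W'$. Furthermore,

$$
\lambda_h^1\min\{\ell_h,\mu\}\le s_h\min\{\lambda_h^J,\mu\}+\mu\ell'_h .
$$

This is clear if $\lambda^J_h\ge\mu$. Otherwise it follows from $\lambda^1_h\le\min\{s_h,\mu\}$. Summing gives $\Gamma(S)\le\tau B\mu+Q_J(S)+\mu W'$. Since $\tau B=W/N\le R$, Lemma 3 yields

$$
\mathbb E'\Gamma(S_3)=O(J^2)\,\mu\,(R+W'). \tag{12}
$$

*Step 2: bounding $\Xi$.* By (9), $\mathbb E'\Xi(S)\le10A\Gamma(S)/(D\tau)$. Reveal $Y$ one user at a time in decreasing order of level, and consider the Doob martingale of $\Xi(S)$. Users in $V_d$ have no effect.

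When $h\in V_i$ with $i<d$ is revealed, all of $V_{<i}$ is still hidden. Each of the sets $P_k$ and $P_k\cap V_{<j}$ that contains $h$ has lowest level $l_k\le i$. By Lemma 5, the increment has absolute value at most

$$
4AD^\beta\sum_{k\text{ ordinary}:\ h\in P_k}a_kb^{\,l_k-i}.
$$

The sum here is at most $\ell_h<b^{i+1}\tau$. We use this for one factor of the square and then sum over $h$. The squares of the increment bounds total at most $16A^2D^{2\beta}bJ\,\Gamma(S)$. The Azuma–Hoeffding bound gives

$$
\ln\mathbb E'e^{\eta\Xi(S)}\le\Big(\frac{10A\eta}{D\tau}+8\eta^2A^2D^{2\beta}bJ\Big)\Gamma(S). \tag{13}
$$

*Step 3: combining the bounds.* Take $\eta=\sqrt K/(D^\beta\mu)$, and let $\tilde O$ hide powers of $\ln N$. From (3), (11)–(13) and Lemma 2,

$$
\mathbb E'\hat H(S_3)\le\tilde O\big(K/D+bD^\beta\sqrt K\,\big)(R+W').
$$

By (9), $H(O')/2\le\mathbb E'\hat H(O')\le\mathbb E'\hat H(S_3)$. Lemma 2, (7) and $b\le N^{1/d}$ now give

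$$
F(O)\le\tilde O\big(N^{\gamma(r)+1/d}\big)\,(\mathbb ER+\mathbb EW').
$$

By (10), the part containing $\mathbb EW'$ is $o(F(O))$. Finally, $r$ may be arbitrarily close to $p$, and $d$ may be arbitrarily large. □

## 7. Limits of every crawler

We now show that these guarantees cannot be improved beyond the precision in (1). The construction works on any given graph.

### 7.1. Hiding an originator among repeaters

In this section, fix $r\in(p,1)$. The *thinning* of a sequence $(\alpha_j)_{j\ge0}$ is

$$
\tilde\alpha_i=\sum_{j\ge i}\alpha_j\binom jir^i(1-r)^{j-i}.
$$

**Lemma 6** (*Hard instances*). *Fix an integer $q\ge2$. Suppose that an integer $m\ge16$ and real sequences $\alpha,\Delta$ satisfy:*

*(i) $\alpha_0=0$, $\Delta_0=m$, $|\Delta_j|\le\alpha_j$ for $j\ge1$, and $m\sum_jj\alpha_j\le N/32$;*

*(ii) $|\tilde\Delta_i|\le\tilde\alpha_i$ for all $i$, and $\Lambda=\tilde\alpha_0+\tilde\Delta_0\ge m\ln N$.*

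*Put $\chi=\sum_i\tilde\Delta_i^2/\tilde\alpha_i$, with $0/0=0$. Then*

$$
\rho=O\big(1/m+(m/N)^{1-1/q}e^{2^q\chi}\big).
$$

**Proof.** *Construction.* Create $B$ independent blocks, each with $M=\lfloor(r-p)N/4\rfloor$ users called *relays*. In each block, choose a relay $v^*$ uniformly at random. Let $\pi$ be the law of a set that contains each relay of the block independently with probability $1/m$. For each such set $U$ and each $j\ge0$, independently create a Poisson number of cascades with mean

$$
m\,\pi(U)\big(\alpha_j+\Delta_j\mathbf 1\{v^*\in U\}\big).
$$

In each of these cascades, $j$ new *private* users join at time $0$, and the relays in $U$ join at time $t_0$. A private user joins no other cascade. The users who are neither relays nor private form a *crowd*, which joins every cascade at time $2t_0$. We choose $t_0>0$ as a function of $|C|$ so that $|C|\phi(t_0)\le1$.

Cascade identifiers are assigned in random order. The private and crowd roles are assigned uniformly at random to the $n'=n-BM$ non-relay accounts.

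The expected number of private users is at most $n/16$. Call the outcome *valid* if there are at most $n/4$ of them. This has probability at least $3/4$. A valid outcome defines an instance in which every size lies in $[n/2,n]$.

Call a cascade *original* if $j=0$. Every original cascade contains the relay $v^*$ of its block, and their total number is Poisson with mean $Bm$. By Chebyshev's inequality, it is at least $Bm/2$ with probability at least $3/4$. Hence

$$
\mathbb E[F(O);\text{ valid}]\ge nBm/8. \tag{14}
$$

Let $\Phi(S)$ count the original cascades that contain a relay of $S$. The private users in $S$ start at most $B$ cascades, and all other cascades not counted by $\Phi(S)$ have delay at least $t_0$. So

$$
F(S)\le n(\Phi(S)+B+1). \tag{15}
$$

*Reduction to independent sampling.* Tell the crawler the block and the set $U$ of every cascade. We may assume that it queries exactly $k=\lfloor rn'\rfloor\ge pn$ distinct non-relays. Whatever its strategy, their roles form a uniformly random ordered sample.

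Define the *profile* to record, for each cascade, its block, its set $U$, and the number $i$ of its private users that were queried. Given the profile, the answers are a random arrangement of these private users and identical crowd users. Thus the output is a randomized function of the profile. Let this function return $\emptyset$ on impossible profiles.

Consider a valid instance with $n_0$ private users. The probability of querying exactly a given set of $k_0$ private users is its probability under rate-$r$ sampling, multiplied by

$$
\frac{\Pr(\mathrm{Bin}(n'-n_0,r)=k-k_0)}{\Pr(\mathrm{Bin}(n',r)=k)}.
$$

This factor is $O(1)$ by Stirling's formula, since $n'-n_0\ge n/2$. As $\Phi\ge0$, it suffices to bound $\mathbb E\Phi(S)$ when private users are seen independently with probability $r$ and validity is not imposed.

*One block.* The blocks are now independent. Let $S'$ be the set of selected relays in one block. It is a randomized function of that block's profile. Given $v^*$, the numbers of cascades of the types $(U,i)$ are independent Poisson variables with means $m\pi(U)(\tilde\alpha_i+\tilde\Delta_i\mathbf 1\{v^*\in U\})$.

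Let $\Psi_v$ count the cascades with $i=0$ and $v,v^*\in U$. Given $v^*$ and the profile, each of them is original with probability $m/\Lambda$. Given $v^*$, the variable $\Psi_v$ is Poisson, with mean $\psi_v=\Lambda$ if $v=v^*$ and $\psi_v=\Lambda/m$ otherwise. Also,

$$
\mathbb E(\Psi_v-3\psi_v)^+\le\mathbb Ee^{\Psi_v-3\psi_v}\le e^{-\psi_v}\le1/N.
$$

Therefore

$$
\mathbb E\Phi(S')\le\frac m\Lambda\,\mathbb E\sum_{v\in S'}\Psi_v\le3\,\mathbb E|S'|+3m\Pr(v^*\in S')+1. \tag{16}
$$

Let $\mathbb P_0$ be the law of the profile with $\tilde\Delta$ replaced by zero. Let $\mathcal L_v$ be the likelihood ratio of the case $v^*=v$ with respect to $\mathbb P_0$. Put $z_i=\tilde\Delta_i/\tilde\alpha_i\in[-1,1]$. Since $\sum_{U\ni v}m\pi(U)=1$,

$$
\mathbb E_0\mathcal L_v^q=\exp\Big(\sum_i\tilde\alpha_i\big[(1+z_i)^q-1-qz_i\big]\Big)\le e^{2^q\chi}.
$$

Under $\mathbb P_0$, with an independent uniform relay $v$, the event $\{v\in S',\ |S'|\le m\}$ has probability at most $m/M$. We apply Hölder's inequality to this event, and Markov's inequality under the true law to $\{|S'|>m\}$. This gives

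$$
\Pr(v^*\in S')\le(m/M)^{1-1/q}e^{2^q\chi}+\mathbb E|S'|/m .
$$

Substitute this into (16) and sum over the blocks, using $|S|\le B$. Comparing (14) with (15) proves the lemma. □

### 7.2. Matching bounds

**Theorem 3** (*Upper bounds on solution quality*). *For every $p<1$, $\rho=O((N\ln N)^{-1/3})$. For $p\le1/2$, $\rho\le N^{-\gamma(p)+o(1)}$.*

**Proof.** We apply Lemma 6 twice.

**Case 1: any $p<1$.** Take $m=\lfloor c_0(N\ln N)^{1/3}\rfloor$, $\alpha_1=N/(32m)$ and $\Delta_0=m$, with all other entries zero. Conditions (i) and (ii) hold. For a small enough constant $c_0$,

$$
\chi=\frac{32m^3}{(1-r)N}\le\frac{\ln N}{200}.
$$

With $q=4$, the second term in Lemma 6 is at most $N^{-0.42+o(1)}=o(1/m)$.

**Case 2: $p\le1/2$.** Choose $r>p$ and $\zeta\in(0,1)$ such that $a=1-\zeta(1-r)<2/3$. Put $m=\lfloor c_0N^{\gamma(a)}\rfloor$, and define $x$ by $e^{x(1/a-3/2)}=m$. Let $\alpha_0=0$ and

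$$
\Delta_j=m\zeta^jL_j(x)\quad(j\ge0),\qquad\alpha_j=m\zeta^je^{x/2}\quad(j\ge1).
$$

We have $m\sum_jj\alpha_j=O(m^2e^{x/2})=O(m^{1/\gamma(a)})$. Together with (5), this gives (i) for small $c_0$.

Thinning replaces $z$ by $1-r+rz$ in a generating function. With $\zeta'=\zeta r/a<1$, formula (5) yields

$$
\tilde\Delta_i=\frac ma\,e^{x-x/a}L_i(x/a)\,\zeta'^{\,i},\qquad
\tilde\alpha_i=me^{x/2}\Big(\frac{\zeta'^{\,i}}a-\mathbf 1\{i=0\}\Big)\ge\frac{1-a}{a}\,me^{x/2}\zeta'^{\,i}.
$$

Hence $|\tilde\Delta_i|/\tilde\alpha_i\le e^{x/2-x/(2a)}/(1-a)=o(1)$. Since $e^{x/2}$ grows as a power of $N$, condition (ii) holds. Moreover,

$$
\chi=O\big(me^{3x/2-x/a}\big)=O(1).
$$

As $\gamma(a)<1/2$, a large fixed $q$ makes $(m/N)^{1-1/q}=O(1/m)$. Thus $\rho=O(N^{-\gamma(a)})$. Taking $r$ close to $p$ and $\zeta$ close to $1$ makes $a$ arbitrarily close to $p$. □

Theorems 1–3 together prove (1).

## 8. Summary and discussion

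We have determined how well a third party can select followees when its crawl must supply both the candidates and their rewards. Unknown sizes cost a constant factor, while unknown start times cost a power of $n/B$. Above $p=1/2$, we obtain the ratio up to constants. At and below $p=1/2$, we obtain its exponent.

The guarantee in [1] concerns exactly evaluated reward gains, so our result does not contradict it. It shows that this evaluation is a substantial assumption. In the worst case and for large $n/B$, an interface that reports each cascade's start time is worth more than raising the crawl from 1% to 99% of the users.

This work has three limitations. First, Algorithm 1 finds $S_3$ by searching up to $(eN)^B$ sets. We do not know whether the same ratios are attainable in polynomial time when $B$ grows. Second, the factor $N^{o(1)}$ for $p\le1/2$ is not determined. Third, the hard instances use long delays, and their cascades need not travel along the edges of a sparse graph. Bounded delays, or cascades confined to such edges, may permit better guarantees.
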